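# Distributional Index Models at the Rate of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributional index model (DIM), the conditional distributions of a response increase stochastically with an index of the covariates. The usual estimator fits a model for the mean and applies isotonic distributional regression to the fitted values. We determine how accurately the distributions can be estimated from a model for the mean when nothing but their ordering is assumed. For every class of mean functions, the excess continuous ranked probability score can be brought down to the squared critical radius of the class, which is the standard risk bound for least squares, plus $n^{-2/3}$. Above the level $n^{-2/3}$, this gives the distribution-free minimax rate of every convex class up to a logarithm. The usual estimator can be slower by a square root. Our main result avoids joint minimization: given a pilot estimator and bounds on the density of the index, $O(\log^2 n)$ runs of any online regression method produce a distributional forecast whose risk matches the average regret of that method, up to the squared pilot error, $n^{-2/3}$ and logarithms. For a linear index of dimension $p$, this attains the optimal rate $p/n+n^{-2/3}$, up to logarithms, in polynomial time.

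## 1 Introduction

Many probabilistic forecasts start as point forecasts. The distributional index model of Henzi et al. (2023) formalizes this practice. A regression model supplies a real-valued index, and isotonic distributional regression (IDR; Henzi et al., 2021) turns the index into a predictive distribution. The same construction is used to attach uncertainty to neural networks and numerical weather predictions (Walz et al., 2024). Its appeal is that only one feature of the response, typically the mean, has to be modelled.

The available theory supports this idea only in part. Henzi et al. (2023) prove uniform convergence rates when the index is estimated at a nearly parametric rate and the distribution functions are Lipschitz in the index at every threshold. Bladt et al. (2026) extend this analysis to censored data. Balabdaoui et al. (2024) minimize a weighted continuous ranked probability score (CRPS) jointly over index and distributions. They obtain a squared error of order $n^{-2/3}$ for a linear index of fixed dimension and covariates with a regular density. Their result needs no model for the mean, but no efficient algorithm for their estimator is known, and Henzi et al. (2023) regard joint minimization as computationally out of reach. Other risk bounds for the CRPS constrain the distribution at every threshold (Madrid Padilla et al., 2025), or require it to be Hölder continuous in the covariates (Pic et al., 2023).

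This leaves a basic question open. If the mean lies in a given class and the conditional distributions are ordered, can they be estimated as accurately as least squares estimates the mean, and at a comparable computational cost?

Section 4 gives three answers. The two-stage estimator does not achieve this: its excess CRPS can be of order $(p/n)^{1/2}$ in a model of dimension $p$. Joint minimization does achieve it, for any class and without regularity conditions, if each fitted distribution is required to have its index as its mean. Finally, under an assumption on the density of the index and with a pilot estimator, joint minimization can be replaced by a few rounds of IDR and online regression. This reduction, Theorem 4.4, is our main result. It treats the regression method as a black box, and it allows the conditional distributions to have atoms that move with the index.

The reduction builds on several existing ideas. The Isotron (Kalai and Sastry, 2009; Kakade et al., 2011) learns Lipschitz monotone index models by making calibrated residuals orthogonal to the covariates; see also Gopalan et al. (2023) and Hu et al. (2024). We enforce these properties by defensive forecasting (Vovk et al., 2005), with threshold tests in the spirit of Okoroafor et al. (2025). Pairwise comparisons are turned into a ranking by quicksort, as in Ailon and Mohri (2008). The new ingredients are transformations of the response that convert ranking errors into CRPS errors, and a bound on the cost of calibrating many small cells at once.

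## 2 Distributional index models and the mean

Let $X$ take values in an arbitrary space, and let $Y\in[0,1]$. Other responses are covered after a bounded increasing transformation, which amounts to weighting the CRPS. We identify distributions with their survival functions, viewed as elements of $L^2[0,1]$ with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. With $\xi=1\{Y>\cdot\}$, the CRPS of a distribution $G$ is $\|G-\xi\|^2$.

We write $\mathsf P,\mathsf E$ for integration over new observations with the training data fixed, and $\mathbb E$ for expectation over the data. The excess CRPS of a forecast $x\mapsto G(x)$ is
$$\ell(G)=\mathsf E\,\|G(X)-\mathsf E[\xi\mid X]\|^2 .$$

A family $(S_u)$ is *ordered* if $S_u\le S_v$ for $u\le v$. The DIM states that
$$\mathsf P(Y>y\mid X)=S_{\theta(X)}(y) \tag{1}$$
for an ordered family and an index $\theta$ in a class $\mathcal F$ of $[0,1]$-valued functions. All function classes are assumed pointwise separable.

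The mean of $S_u$ is $m(u)=\int S_u$. For $u\le v$ the difference $S_v-S_u$ takes values in $[0,1]$, so
$$\{m(v)-m(u)\}^2\le\|S_v-S_u\|^2\le\int|S_v-S_u|=m(v)-m(u). \tag{2}$$
Thus an ordered family is an isometric image of its means in the Wasserstein distance. In the CRPS, either side of (2) can give the right order of magnitude. The upper bound does so when an atom moves with the index.

We call an ordered family $(G_u)_{u\in[0,1]}$ *mean-indexed* if $\int G_u=u$. Any ordered family can be relabelled by its means and completed to such a family, by adding limits, the point masses at $0$ and $1$, and mixtures across gaps. Assuming (1) with a mean-indexed family therefore says only that the conditional distributions are totally ordered and that the conditional mean lies in $\mathcal F$.

## 3 Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The two-stage estimator applies IDR to the fitted values of an index estimator. We describe two alternatives.

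### 3.1 Simultaneous estimation with a mean constraint

The *constrained estimator* minimizes
$$\frac1n\sum_{i=1}^n\|G_{\theta(X_i)}-\xi_i\|^2$$
over $\theta\in\mathcal F$ and all mean-indexed families $G$, up to an error of $1/n$. It has no tuning parameter. The constraint prevents the family from magnifying small perturbations of the index.

### 3.2 Iterated estimation

The *iterated estimator* takes a pilot estimator $\tilde\theta$ with values in $[0,1]$, an accuracy $\varepsilon\in[n^{-1/3},1/2]$, a constant $\Lambda>0$ and an online regression method. At time $t$ such a method uses the earlier pairs $(x_i,z_i)$, with $z_i\in[-1,2]$, to produce a function $\hat\theta_t$ with values in $[-1,2]$. It has *regret* at most $\mathrm{Reg}$ if
$$\sum_t(\hat\theta_t(x_t)-z_t)^2-\sum_t(\theta(x_t)-z_t)^2\le \mathrm{Reg}$$
for all $\theta\in\mathcal F$ and all sequences of length at most $n$.

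The procedure maintains an ordered list of cells that partition the covariate space, starting from a single cell. It is randomized: each covariate value carries its own independent random numbers, which we regard as part of $X$.

Each scale $h=1,\frac12,\frac14,\dots$ with $h>\varepsilon^2$ is used for $\lceil10\log n\rceil$ rounds. Let $J=O(\log^2n)$ be the total number of rounds, and put $M=J^2$ and $H=Mh$. The data are divided into $5J+1$ batches of size $N=\lfloor n/(5J+1)\rfloor$, and no batch is used twice. A round has four steps.

1. **Blocks.** Compute the relative frequencies of the cells in one batch. A cell is *large* if its frequency is at least $h/4$. Join consecutive cells into *blocks*, closing a block as soon as its frequency reaches $H$ and attaching any leftover cells to the last block. If $H>1$, there is one block. All blocks except the first and last are *inner*.

2. **Working responses.** With one batch, compute the IDR $(\hat S_k)$ of $Y$ on the block number $k$. For an inner block put
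$$w_k=(\hat S_{k+1}-\hat S_{k-1}-\lambda_k)_+,$$
where $\lambda_k\ge0$ is the smallest value for which $\int w_k\le\Lambda H$. An inner block is *active* if $\|w_k\|>\varepsilon$, and its large cells are then also called active. On these cells define
$$Z=\frac1{\Lambda H}\int_0^Yw_k(y)\,dy\in[0,1].$$

3. **Comparisons.** Form two partitions of the covariate space into *slabs*, by cutting the values of $\tilde\theta$ at $4\varepsilon\mathbb Z$ and at $2\varepsilon+4\varepsilon\mathbb Z$, respectively. For each partition, compute a score as in Section 3.3. Two points are compared by the score of the first partition in which they share a slab. If they share none, they are compared by $\tilde\theta$.

4. **Splits.** For each large cell, take as pivot the first point of a new batch that falls into it, if there is one. Replace the cell by its part below the pivot, followed by its part above the pivot.

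The output is the IDR of $Y$ on the final cell number, computed from the last batch. It is a DIM with a randomized index. Averaging it over the random numbers can only decrease $\ell$.

The weight $w_k$ selects the thresholds at which the distributions change within block $k$. By (2), the total amount of change is limited by the change in the mean. This is why a normalization of order $H$ suffices, and why the scale $h$ cancels from the error bounds.

### 3.3 Scores

Fix one of the two partitions. A *group* is the intersection of an active cell with a slab. Let $a(x)$ be the lower cut point of the slab of $x$, minus $\varepsilon$. With $\omega$ uniform on $[0,1]$, consider the tests $\phi(x,s)$ of the forms
$$1\{x\in B,\ \text{cell}(x)\ge I\},\qquad 1_\Gamma(x)\Pr(s+\omega/N>z),\qquad 1_\Gamma(x)\Pr(s+\omega/N\le z).$$
Here $B$ is a slab, $I$ a cell, $\Gamma$ a group, and $z\in N^{-2}\mathbb Z\cap[0,2]$. There are polynomially many tests, all continuous and piecewise linear in $s$.

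For each test and each $\eta=\pm2^{-i}$ with $1\le i\le\lceil\log_2N\rceil$, keep a capital $K_t^{\phi,\eta}$. The initial capitals are equal and sum to one. Start the online method afresh on a new batch, and for $t=1,\dots,N$ put
$$f_t(x,s)=\hat\theta_t(x)-a(x)+\sum_{\phi,\eta}\eta K^{\phi,\eta}_{t-1}\phi(x,s).$$
On active cells, let $s_t(x)$ be the smallest zero of $f_t(x,\cdot)$ in $[0,1]$. If there is none, take $1$ when $f_t(x,\cdot)$ is positive and $0$ when it is negative. On the other cells, set $s_t=0$ and $Z=0$. Then update
$$g_t=Z_t-s_t(X_t),\qquad K_t^{\phi,\eta}=K_{t-1}^{\phi,\eta}\{1+\eta g_t\phi(X_t,s_t(X_t))\},$$
and pass the response $\tilde\theta(X_t)+g_t$ to the online method.

The score of a new point is $\sigma=s_\tau(X)+\omega/N$. The time $\tau$ is uniform on $\{1,\dots,N\}$, and $\tau,\omega$ are random numbers of that point which have not been used before.

## 4 Convergence rates

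### 4.1 Two-stage estimation

Suppose that the index is the mean and that IDR is computed on a separate sample. By (2) and Lemma A.1(b), the risk of the two-stage estimator is at most $2\,\mathbb E\,\mathsf E|\hat\theta(X)-\theta(X)|+Cn^{-2/3}$. The absolute error in this bound cannot be replaced by the squared error.

Let $X=(T,K)$ be uniform on $[0,1]\times\{1,\dots,p\}$, and let
$$\mathcal F_p=\{(1+T)/3+\alpha_KT(1-T):\ \alpha\in[-1/6,1/6]^p\}.$$

**Proposition 4.1.** *Let $\alpha=0$, and let $S_u$ be the equal mixture of the point mass at $u$ and the Bernoulli distribution with mean $u$. Let $\hat\theta$ be the least squares estimator in $\mathcal F_p$, where $2\le p=o(n)$. There is a $c>0$ such that, for large $n$, every estimator of the form $x\mapsto\hat G_{\hat\theta(x)}$ has $\mathbb E\,\ell\ge c(p/n)^{1/2}$.*

The loss thus comes from the ordering, and no replacement for IDR can repair it.

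### 4.2 Simultaneous estimation

With independent standard normal variables $\gamma_i$, define the local Gaussian width
$$W(s)=\sup_{\theta^*\in\mathcal F}\ \mathbb E\sup_{\theta\in\mathcal F:\ \mathsf E(\theta-\theta^*)^2\le s^2}\ \frac1n\sum_{i=1}^n\gamma_i(\theta-\theta^*)(X_i).$$
Call $r>0$ a *critical radius* if $W(s)\le rs$ for all $s\ge r$. Up to a constant, $r^2$ is the standard bound for the mean squared error of least squares over $\mathcal F$.

**Theorem 4.2 (Oracle inequality).** *For every distribution of $(X,Y)$, every class $\mathcal F$ and every critical radius $r$, the constrained estimator satisfies*
$$\mathbb E\,\ell\le2\inf_{\theta,G}\ell(G_\theta)+C(r^2+n^{-2/3}).$$
*The infimum is over $\theta\in\mathcal F$ and mean-indexed families $G$, and $C$ is universal.*

For convex classes this determines the minimax rate. Let $\operatorname{fat}(t)$ be the largest number of points $x_i$ for which there are levels $c_i$ such that every sign pattern $(\zeta_i)$ is realized by some $\theta\in\mathcal F$ with $\zeta_i(\theta(x_i)-c_i)\ge t$. Put $D(t)=\min\{\operatorname{fat}(t),n\}$ and
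$$R_n=\sup_{t>0}\ \min\Big\{t\sqrt{D(t)/n},\ D(t)/n\Big\}.$$

**Theorem 4.3 (Minimax rate).** *Let $\mathcal F$ be convex, with values in $[1/3,2/3]$. Consider all distributions that satisfy (1) with a mean-indexed family, the law of $X$ being arbitrary. With universal constants $c,C>0$ and for large $n$,*
$$cR_n\le\inf_{\hat G}\ \sup\ \mathbb E\,\ell(\hat G)\le C\{R_n(\log n)^{3/2}+n^{-2/3}\}.$$

### 4.3 Iterated estimation

We make the following assumptions.

- **(A1)** Model (1) holds with $\theta\in\mathcal F$, and the online method has regret at most $\mathrm{Reg}$.
- **(A2)** The means satisfy $m(v)-m(u)\le L(v-u)$ for $u\le v$.
- **(A3)** The support of $\theta(X)$ is an interval, on which its density lies between $C_1>0$ and $C_2$.
- **(A4)** The pilot is independent of the sample. For an independent $X$, the event $|\tilde\theta(X)-\theta(X)|>\varepsilon$ has probability at most $n^{-2}$.

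**Theorem 4.4 (Reduction to least squares).** *Under (A1)–(A4), with $\varepsilon\in[n^{-1/3},1/2]$ and $\Lambda=12L/C_1$, the iterated estimator satisfies*
$$\mathbb E\,\ell\le C(\log n)^{24}\Big(\frac{\mathrm{Reg}}n+\varepsilon^2\Big),$$
*where $C$ depends only on $L,C_1,C_2$. It uses $O(\log^2n)$ runs of IDR and of the online method, and polynomially many further arithmetic operations.*

Assumption (A2) is automatic when the index is the mean, and it holds for generalized linear models with a Lipschitz inverse link. It is much weaker than the Lipschitz condition at every threshold in Henzi et al. (2023). Assumption (A3) is their density condition, imposed here on the whole support. Unlike their condition on the index estimator, (A4) allows nonparametric rates, but it does not allow an unknown transformation of the pilot. The pilot error enters as $\varepsilon^2$, whereas the two-stage estimator can lose $\varepsilon$.

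### 4.4 Examples

*Linear indices.* If $\mathcal F$ lies in a vector space of dimension $p$, then $W(s)\le s(p/n)^{1/2}$. When the index is the mean, Theorem 4.2 gives the rate $p/n+n^{-2/3}$ for every covariate distribution.

Suppose in addition that the basis functions and coefficients are polynomially bounded in $n$. The forecaster of Vovk (2001) and Azoury and Warmuth (2001) then runs in polynomial time with regret $O(p\log n)$. If the population leverage is $O(p)$ and $p\log n=o(n)$, the matrix Chernoff and Hoeffding inequalities show that truncated least squares satisfies (A4) with accuracy $O((p\log n/n)^{1/2})$. Under (A3), Theorem 4.4 therefore attains $p/n+n^{-2/3}$ up to logarithms in polynomial time. This includes the model of Proposition 4.1.

*Smooth indices.* Let $X$ be uniform on $[0,1]^d$, and let the mean lie in a Hölder ball $\mathcal F$ of smoothness $\beta\ge1$ and sufficiently large radius. Dudley's bound and Theorem 4.2 give the rate
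$$n^{-2\beta/(2\beta+d)}+n^{-\beta/d}+n^{-2/3}, \tag{3}$$
with an additional logarithm if $2\beta=d$. Up to logarithms, the first two terms also bound the average online regret (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015), and the first is the squared uniform error of local polynomial estimators (Stone, 1982). Under (A3), Theorem 4.4 thus attains (3) up to logarithms.

**Proposition 4.5.** *The following lower bounds hold over models satisfying (1) and (A3) with $C_1=2$ and $C_2=6$.*

*(a) If the index is the mean, the minimax risk is at least a constant times $p/n+n^{-2/3}$ for $\mathcal F_p$ with $p\le n$, and at least a constant times (3) for the Hölder ball.*

*(b) If the index is the median and $d\ge2$, the minimax risk for the Hölder ball is at least a constant times $n^{-\beta/(\beta+d-1)}$.*

For $2\beta<d$, the rate $n^{-\beta/d}$ is familiar as a suboptimal rate of minimum contrast estimators (Birgé and Massart, 1993). In a DIM no estimator can improve on it. Part (b) shows that (A2) cannot be dropped and that a smooth mean is more informative than a smooth median. For $\beta=2$ and $d=4$, the first gives the exponent $1/2$ and the second at most $2/5$.

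## 5 Discussion

Stochastic ordering and a model for the mean suffice to estimate conditional distributions at the rate of least squares, apart from the term $n^{-2/3}$ that is present even when the index is known. To reach this rate, the estimated distributions have to be fed back into the estimation of the ordering. A polylogarithmic number of such passes is enough.

Theorem 4.4 is a statement about rates. Its logarithmic factor is large, and the procedure is not proposed for practical use in this form. We do not know whether an efficient reduction exists without (A3) and (A4), neither of which is needed in Theorem 4.2. Unbounded responses under the unweighted CRPS and multivariate indices are not treated here.

## Appendix A: Proof of Theorem 4.4

We first record a known result.

**Lemma A.1.** *(a) Let $\mathcal H$ be a class of forecasts and $r\ge n^{-1/2}$. Suppose that for all $G^*\in\mathcal H$ and $s\ge r$,*
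$$\mathbb E\sup_{G\in\mathcal H:\ \mathsf E\|G-G^*\|^2\le s^2}\big|(\mathsf P_n-\mathsf P)(\|G-\xi\|^2-\|G^*-\xi\|^2)\big|\le rs,$$
*where $\mathsf P_n$ is the empirical measure. Then a minimizer of the empirical CRPS up to $1/n$ satisfies $\mathbb E\,\ell\le2\inf_{\mathcal H}\ell+Cr^2$.*

*(b) The IDR $\hat S$ of $Y$ on a real covariate $T$, computed from $N$ observations and extended monotonically, satisfies for every ordered family $G$*
$$\mathbb E\,\mathsf E\|\hat S_T-\mathsf E[\xi\mid T]\|^2\le2\,\mathsf E\|G_T-\mathsf E[\xi\mid T]\|^2+CN^{-2/3}.$$

Part (a) is a special case of Massart and Nédélec (2006, Theorem 2). For (b), apply their theorem at each threshold and integrate, using that monotone functions with values in $[0,1]$ have bracketing entropy at most $C/t$ at radius $t$ for every distribution (van der Vaart and Wellner, 1996, Theorem 2.7.5).

In the rest of this appendix $n$ is large and constants depend only on $L,C_1,C_2$. Condition on the pilot, and replace it by $\theta$ wherever its error exceeds $\varepsilon$. The pilot is evaluated only at the sample and at the new point, so this changes the overall risk by at most $(n+1)n^{-2}$. We may therefore assume $|\tilde\theta-\theta|\le\varepsilon$.

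Write $U=\theta(X)$, so that $U-a(X)\in[0,6\varepsilon]$. Two points that share no slab are separated by two distinct multiples of $2\varepsilon$ on the pilot scale, so the pilot orders them correctly.

Fix a round. Divide the real line into consecutive intervals, one for each cell, such that $U$ falls into the interval of cell $I$ with probability $\mathsf P(I)$. Let $I(c)$ be the cell whose interval contains $c$. Thus $I(U)$ is the cell that a perfect ordering would assign to $X$. Let $\chi$ be the number of active cells between the cell of $X$ and $I(U)$, both included.

On an active cell in block $k$, the conditional mean of $Z$ is $\psi=\langle w_k,S_U\rangle/(\Lambda H)$, which is increasing in $U$. Elsewhere put $\psi=0$. Primes refer to an independent new point.

**Lemma A.2.** *Condition on everything before Step 3, and consider either score. Let $\mathcal M$ be the event that $X,X'$ lie in the same group and $(\sigma-\sigma')(U-U')<0$. Then*
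$$\mathbb E\,\mathsf E[\,|\psi-\psi'|;\mathcal M]\le C\Big\{\varepsilon^2+\frac{1+\mathrm{Reg}}N+\log n\sqrt{\frac{\varepsilon(1+\mathsf E\chi)}N}\Big\}.$$

*Proof.* By construction $g_tf_t(X_t,s_t(X_t))\le0$. Summing over $t$ gives
$$\sum_{\phi,\eta}K_N^{\phi,\eta}+\sum_tg_t(\hat\theta_t-a)(X_t)\le1. \tag{4}$$
The capitals are positive, so the second sum is at most one. The regret at time $t$ equals
$$2g_t(\theta-\hat\theta_t)(X_t)+(\hat\theta_t-\tilde\theta)^2(X_t)-(\theta-\tilde\theta)^2(X_t).$$
Hence $\sum_tg_t(\theta-a)(X_t)\le1+(\mathrm{Reg}+N\varepsilon^2)/2$. With $g=\psi-s_\tau(X)$, this yields
$$\mathbb E\,\mathsf E[g(U-a)]\le\varepsilon^2+(1+\mathrm{Reg})/N. \tag{5}$$

The second sum in (4) is also at least $-CN$, so each capital is at most $CN$. Write $\phi_t=\phi(X_t,s_t(X_t))$. From $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\Big|\sum_tg_t\phi_t\Big|\le|\eta|\sum_t\phi_t+\frac{C\log n}{|\eta|}.$$
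Evaluate $\phi$ at $(X,s_\tau(X))$ for a new point. The compensators of $\sum g_t\phi_t$ and $\sum\phi_t$ are $N\mathsf E[g\phi]$ and $N\mathsf E\phi$, and both predictable variances are at most $N\mathsf E\phi$. By the exponential supermartingale inequality of Freedman (1975) and a union bound, with probability at least $1-n^{-2}$ both sums are within $|\eta|N\mathsf E\phi+C\log n/|\eta|$ of their compensators, for all $\phi$ and $\eta$. Optimizing over $\eta$, and using $|\mathsf E[g\phi]|\le\mathsf E\phi$ when $\mathsf E\phi\le\log n/N$, we get on this event
$$|\mathsf E[g\phi]|\le C\sqrt{\mathsf E\phi\,\log n/N}\quad\text{for all tests }\phi. \tag{6}$$

Now fix a group $\Gamma$. Let $V=\mathsf P'(X'\in\Gamma,U'<U)$ and $V^\circ=\mathsf P'(X'\in\Gamma,\sigma'<\sigma)$. On $\Gamma$, both are uniform on $[0,\mathsf P(\Gamma)]$. Write $U=q(V)$ with $q$ increasing, and put $U^\circ=q(V^\circ)$. Then $U^\circ$ is the rearrangement of $U$ on $\Gamma$ that increases with $\sigma$, so $\mathsf E[\sigma(U^\circ-U);\Gamma]\ge0$.

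Since $\psi$ increases with $V$, the function $A(v)=\mathsf E[\psi(1\{V>v\}-1\{V^\circ>v\});\Gamma]$ is nonnegative. By (A3), $dq(v)\ge dv/C_2$. Therefore
$$\mathsf E[\psi(U-U^\circ);\Gamma]=\int A\,dq\ge\frac{\mathsf E[\psi(V-V^\circ);\Gamma]}{C_2}=\frac{\mathsf E[\,|\psi-\psi'|;\mathcal M,X\in\Gamma]}{2C_2},$$
where the last equality follows by symmetrizing in $X,X'$. Put $U^\circ=U$ outside the groups, where $g=0$. Summing over groups and using $|\sigma-s_\tau|\le1/N$ gives
$$\frac{\mathsf E[\,|\psi-\psi'|;\mathcal M]}{2C_2}\le\mathsf E[g(U-a)]-\mathsf E[g(U^\circ-a)]+\frac{6\varepsilon}N. \tag{7}$$

It remains to bound
$$\mathsf E[g(U^\circ-a)]=\sum_B\int_{a_B}^{a_B+6\varepsilon}\mathsf E[g;B,U^\circ>c]\,dc,$$
where $a_B$ is the value of $a$ on the slab $B$. We use the decomposition
$$1\{U^\circ>c\}=1\{\text{cell}\ge I(c)\}+\sum_{I<I(c)}1_I1\{U^\circ>c\}-\sum_{I\ge I(c)}1_I1\{U^\circ\le c\}.$$
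There are $O(1/\varepsilon)$ slabs. By (6), the first term contributes at most
$$C\varepsilon\sum_B\sqrt{\mathsf P(B)\log n/N}\le C\sqrt{\varepsilon\log n/N}.$$

In the two sums only active cells matter. Let $\pi_{IB}(c)$ be the probability of the corresponding event within $B$. Up to null sets this event has the form $\Gamma\cap\{\sigma>z\}$ or $\Gamma\cap\{\sigma\le z\}$. Shrinking it so that $z$ lies on the grid removes probability at most $\mathsf P(\Gamma)/N$. By (6), the two sums contribute at most
$$\frac{6\varepsilon}N+C\sqrt{\frac{\log n}N}\,\sum_B\int\sum_I\sqrt{\pi_{IB}(c)}\,dc.$$

Let $j_I(c)$ be the number of active cells between $I$ and $I(c)$, both included. As $I$ ranges over the active cells, each positive value occurs at most twice, so $\sum_I1/j_I(c)\le C\log n$. The probability $\pi_{IB}(c)$ is unchanged if $U^\circ$ is replaced by $U$. On the resulting event, $I(c)$ lies between $I$ and $I(U)$, so $j_I(c)\le\chi$. The ranges of integration have total length $O(1)$. By the Cauchy–Schwarz inequality,
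$$\sum_B\int\sum_I\sqrt{\pi_{IB}}\,dc\le C\Big(\log n\sum_B\int\sum_Ij_I\pi_{IB}\,dc\Big)^{1/2}\le C\sqrt{\varepsilon\,\mathsf E\chi\,\log n}.$$
Insert these bounds and (5) into (7). The event on which (6) fails contributes $O(n^{-2})$. ∎

To measure the quality of the cells, we attach to each cell an interval $[\kappa_I^-,\kappa_I^+]$, used only in the analysis. Let $\bar U$ be the projection of $U$ onto the interval of its cell. The initial interval is the support of $U$. When a cell is split, its interval is cut at the value of $\bar U$ of the pivot. The intervals are therefore consecutive and ordered like the cells. Put
$$\Phi=\mathsf E\|S_U-S_{\bar U}\|^2,\qquad D_I=S_{\kappa_I^+}-S_{\kappa_I^-},$$
and let $D_k$ be the sum of the $D_I$ in block $k$. Initially $\Phi=0$. We repeatedly use that $\sum\|f_i\|^2\le\|\sum f_i\|^2$ for nonnegative functions $f_i$.

We say that a round *starts well* if all cells have probability at most $h$, and the frequency in Step 1 of each union $A$ of consecutive cells is within $(\mathsf P(A)+h)/20$ of $\mathsf P(A)$. In such a round, cells with probability at least $h/2$ are large, and large cells have probability at least $h/8$. The block probabilities $P_k$ are at most $4H$, and at least $H/2$ if there is more than one block.

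**Lemma A.3.** *Condition on everything before Step 2 in a round that starts well, and put $\Psi=\Phi+N^{-2/3}$. Then*
$$\mathbb E\,h\sum_{k\text{ inner}}\|(D_k-w_k)_+\|^2\le\frac{C\Psi}M,\qquad \mathbb E\,\mathsf E\chi\le CM\Big(1+\frac\Psi{\varepsilon^2}\Big).$$

*Proof.* We may assume that there is an inner block. Let $k(X)$ be the block of $X$, and let $k^*(X)$ be the block containing $I(U)$. Both equal $k$ with probability $P_k$. Define
$$\mu_k=\mathsf E[S_{\bar U}\mid k(X)=k],\qquad\nu_k=\mathsf E[S_U\mid k^*(X)=k],\qquad e_k=\|\hat S_k-\mu_k\|+\|\nu_k-\mu_k\|.$$

Let $Q$ and $\bar Q$ be the quantile functions of $U$ and $\bar U$. At each threshold the comonotone coupling minimizes the squared distance, so $\int_0^1\|S_{Q(v)}-S_{\bar Q(v)}\|^2dv\le\Phi$. Over consecutive intervals of lengths $P_k$, the averages of $S_Q$ and $S_{\bar Q}$ are $\nu_k$ and $\mu_k$. Hence $\sum P_k\|\nu_k-\mu_k\|^2\le\Phi$. Jensen's inequality also gives $\sum P_k\|\mu_k-\mathsf E[\xi\mid k(X)=k]\|^2\le\Phi$. Applying Lemma A.1(b) to the ordered family $(\mu_k)$, we find
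$$\mathbb E\,H\sum_ke_k^2\le C\Psi. \tag{8}$$

The function $w_k$ is the $L^2$ projection of $\hat S_{k+1}-\hat S_{k-1}$ onto the convex set $\{w\ge0:\int w\le\Lambda H\}$. This set contains $\nu_{k+1}-\nu_{k-1}$, by (A2) and (A3), because three blocks have probability at most $12H$. Projections are contractions, and $D_k\le\mu_{k+1}-\mu_{k-1}$. Thus
$$\|(D_k-w_k)_+\|\le\|\mu_{k+1}-\mu_{k-1}-w_k\|\le2(e_{k-1}+e_{k+1}).$$
Together with (8), this proves the first claim.

For the second, consider a point with $k(X)=k$ and $k^*(X)=k^*\ge k+4$. An active block $l$ has $\|\hat S_{l+1}-\hat S_{l-1}\|>\varepsilon$. Summing separately over even and odd $l$, the number of active blocks with $k+2\le l\le k^*-2$ is at most $2\varepsilon^{-2}\|\hat S_{k^*-1}-\hat S_{k+1}\|^2$. Since $\nu_{k^*-1}\le S_U$ and $S_{\bar U}\le\mu_{k+1}$,
$$0\le\hat S_{k^*-1}-\hat S_{k+1}\le(\hat S_{k^*-1}-\nu_{k^*-1})+(S_U-S_{\bar U})+(\mu_{k+1}-\hat S_{k+1}).$$
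The right side has norm at most $e_{k^*-1}+\|S_U-S_{\bar U}\|+e_{k+1}$. The case $k^*\le k-4$ is symmetric. By (8), the expected number of active blocks between $k$ and $k^*$ is at most $4+C\Psi/\varepsilon^2$. Each block contains at most $32M$ large cells. ∎

*Proof of Theorem 4.4.* Consider a round that starts well, and let $\delta^2=\mathsf E\|S_{\bar U}-S_{\bar U^{\rm new}}\|^2$. Then $(\Phi^{\rm new})^{1/2}\le\Phi^{1/2}+\delta$. The value $\bar U$ changes only if the point is compared wrongly with its pivot, and it then becomes the pivot's value.

Let $\mathcal B$ be the event that $X,X'$ lie in the same large cell and are compared wrongly, and put $\Delta=|S_{\bar U}-S_{\bar U'}|$. A pivot has law $\mathsf P(\cdot\mid I)$, and $\mathsf P(I)\ge h/8$. So the expectation of $\delta^2$ over the pivots is at most
$$\frac8h\,\mathsf E[\|\Delta\|^2;\mathcal B].$$
We split this expression according to the block.

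The first and last blocks have total probability at most $8H$. On $\mathcal B$ the two points share a slab, so $|U-U'|\le6\varepsilon$. Given $U$, this has probability at most $12C_2\varepsilon$, and it implies $\|\Delta\|^2\le6L\varepsilon$ by (2). These blocks contribute at most $CM\varepsilon^2$.

An inactive inner block contributes at most
$$8h\sum_{I\subset k}\|D_I\|^2\le8h\|D_k\|^2\le16h\{\varepsilon^2+\|(D_k-w_k)_+\|^2\},$$
and there are at most $2/H$ such blocks.

In an active cell $I$ of block $k$, distinguishing $\Delta\le2w_k$ from $\Delta>2w_k$ gives the pointwise bound
$$\Delta^2\le2w_k\Delta+4(D_I-w_k)_+^2.$$
Since $\sum_{I\subset k}(D_I-w_k)_+\le(D_k-w_k)_+$, the second term contributes at most $32h\|(D_k-w_k)_+\|^2$ for the block. For the first term, $\langle w_k,\Delta\rangle\le\Lambda H|\psi-\psi'|$, and a wrong comparison implies $\mathcal M$ for one of the two scores. Its total contribution is at most $16\Lambda M$ times the sum of $\mathsf E[\,|\psi-\psi'|;\mathcal M]$ over both scores.

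Lemmas A.2 and A.3 and Jensen's inequality now give, conditionally on everything before Step 2,
$$\mathbb E\,\delta^2\le C\Big\{\frac\Psi M+M\varepsilon^2+M\frac{1+\mathrm{Reg}}N+M^{3/2}\log n\sqrt{\frac{\varepsilon^2+\Psi}{N\varepsilon}}\Big\}.$$
The last term is at most $(\varepsilon^2+\Psi)/M+M^4\log^2n/(N\varepsilon)$. We have $M\le C\log^4n$, $1/N\le C\log^2n/n$ and $1/(n\varepsilon)\le\varepsilon^2$. Hence
$$\mathbb E\,\delta^2\le\frac{C\Phi}{J^2}+A_n,\qquad A_n=C(\log n)^{20}\Big(\frac{\mathrm{Reg}}n+\varepsilon^2\Big).$$

Let $\mathcal E_j$ be the event that the first $j$ rounds start well and provide a pivot for every large cell. Let $\Phi_j$ be the value of $\Phi$ after round $j$, and put $\varphi_j^2=\mathbb E[\Phi_j;\mathcal E_j]$. Minkowski's inequality gives $\varphi_j\le(1+C/J)\varphi_{j-1}+A_n^{1/2}$. Since $\varphi_0=0$,
$$\varphi_J^2\le CJ^2A_n. \tag{9}$$

Next we show that the cells shrink as intended. Because $Nh\ge cn^{1/3}/\log^2n$ and there are polynomially many cells, Bernstein's inequality shows that the conditions on frequencies and pivots fail with probability at most $n^{-2}$ per round.

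Among three independent points of a cell, at most one is above both others and at most one is below both others, even if the comparisons are not transitive. By exchangeability, two points fall on the same side of the pivot with probability at most $2/3$. As long as no failure has occurred, each round therefore multiplies the expectation of
$$\sum_I\mathsf P(I)^2\,1\{\mathsf P(I)>h/2\}$$
by at most $2/3$. After all rounds at scale $h$, a cell of probability above $h/2$ remains with probability at most $4h^{-2}(2/3)^{10\log n}\le n^{-2}$. Thus, with probability $1-O(J/n^2)$, the event $\mathcal E_J$ occurs and all final cells have probability at most $\varepsilon^2$.

On this event, the ordered forecast that issues $S_{\kappa_I^-}$ on cell $I$ has loss at most
$$2\Phi_J+2\sum_I\mathsf P(I)\|D_I\|^2\le2\Phi_J+2\varepsilon^2.$$
By Lemma A.1(b) and Pythagoras' theorem, the expected loss of the final IDR is at most twice this plus $CN^{-2/3}$. The risk bound follows from (9) and $\ell\le1$. The operation count follows from Sections 3.2 and 3.3. ∎

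## Appendix B: Proofs of the upper bounds in Section 4.2

*Proof of Theorem 4.2.* We verify the condition of Lemma A.1(a). Fix $(\theta^*,G^*)$ and $s\ge r+n^{-1/3}$. If $\mathsf E\|G_\theta-G^*_{\theta^*}\|^2\le s^2$, then the mean constraint and (2) give
$$\mathsf E(\theta-\theta^*)^2\le s^2,\qquad\mathsf E\int|G_{\theta^*}-G^*_{\theta^*}|\le2s. \tag{10}$$
Symmetrize with independent signs $\zeta_i$. We first change $\theta$ to $\theta^*$, and then $G$ to $G^*$.

*Changing the index.* Condition on the data. For $u,v\in[0,1]^n$, with Euclidean distance $|u-v|$, define the random pseudometric
$$\rho(u,v)=\sup_G\Big|\sum_i\zeta_i\big(\|G_{u_i}-\xi_i\|^2-\|G_{v_i}-\xi_i\|^2\big)\Big|.$$
Cut $[0,1]$ at all $u_i$ and $v_i$. For a resulting interval $[a,b]$, let $A$ be the set of $i$ for which it lies between $u_i$ and $v_i$. Its contribution to the sum is
$$\sum_{i\in A}\pm\zeta_i\langle G_b-G_a,\,G_a+G_b-2\xi_i\rangle.$$
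By (2), this is bounded in absolute value, uniformly in $G$, by
$$2(b-a)\Big\{\Big|\sum_{i\in A}\pm\zeta_i\Big|+\sup_y\Big|\sum_{i\in A}\pm\zeta_i1\{Y_i>y\}\Big|\Big\}.$$
Doob's inequality bounds the expectation by $6(b-a)|A|^{1/2}$. Summing and applying Jensen's inequality,
$$\mathbb E\rho(u,v)\le6\Big(\sum_i|u_i-v_i|\Big)^{1/2}\le6n^{1/4}|u-v|^{1/2}.$$
Changing $\zeta_i$ changes $\rho$ by at most $4|u_i-v_i|$. So $\rho$ exceeds its mean by $t|u-v|$ with probability at most $e^{-t^2/8}$.

Let $T$ be the set of vectors $(\theta(X_i))_i$ allowed by (10), let $u^*$ correspond to $\theta^*$, and let $W_T$ be the Gaussian width of $T$. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides sets $\{u^*\}=T_0\subset T_1\subset\dots\subset T$ with
$$\log|T_k|\le C2^k,\qquad\sup_{u\in T}\sum_k2^{k/2}\operatorname{dist}(u,T_k)\le CW_T.$$
By a union bound there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C$ such that
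$$\rho(u,v)\le6n^{1/4}|u-v|^{1/2}+\Xi\,2^{k/2}|u-v|\quad\text{for all }k\text{ and }u,v\in T_k.$$

Approximate $u\in T$ by its nearest points in the $T_k$, but move to a new point only when the distance to $u$ has at least halved. A link added at level $k$ then has length at most $4\operatorname{dist}(u,T_{k-1})$, and the $j$th link has length at most $2^{2-j}|u-u^*|$. With $\hat s=n^{-1/2}\sup_{u\in T}|u-u^*|$, it follows that
$$\mathbb E\sup_{u\in T}\rho(u,u^*)\le C(W_T+\sqrt{n\hat s}).$$
Symmetrization and contraction give
$$\mathbb E\hat s^2\le s^2+CW(s). \tag{11}$$
After averaging over the data, this part is therefore at most $C(nrs+\sqrt{ns})$.

*Changing the family.* For $v,v^*\in[0,1]$,
$$(v-z)^2-(v^*-z)^2=2\int_0^1(t-z)(1\{v>t\}-1\{v^*>t\})\,dt.$$
Apply this at each threshold $y$. For fixed $(y,t)$, the difference of the indicators of $G_{\theta^*(x)}(y)>t$ and $G^*_{\theta^*(x)}(y)>t$ is $\pm1_A(x)$. The set $A$ belongs to one of two nested families that do not depend on $G$. By (10), $\iint\mathsf P(A)\,dt\,dy\le2s$.

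Put $\Sigma(A)=|\sum_i\zeta_i(t-\xi_i(y))1_A(X_i)|$. The inequalities of Doob and Khintchine give $\mathbb E\sup_{\mathsf P(A)\le q}\Sigma(A)^4\le C(nq)^2$ when $nq\ge1$. Peeling at $q=2^k/(n\lambda^2)$, $k\ge0$, and using $(x-b)_+\le x^4/b^3$, we obtain for $0<\lambda\le1$
$$\mathbb E\sup_A\{\Sigma(A)-\lambda n\mathsf P(A)\}\le C/\lambda.$$
Integrating over $(y,t)$ with $\lambda=(ns)^{-1/2}$ bounds this part by $C\sqrt{ns}$.

The modulus in Lemma A.1(a) is thus at most $C(rs+\sqrt{s/n})\le C(r+n^{-1/3})s$. ∎

*Proof of the upper bound in Theorem 4.3.* Let $R=R_n+1/n$. For $t>R$, the definition of $R_n$ gives $\operatorname{fat}(t)<n$ and $(\operatorname{fat}(t)/n)^{1/2}\le R/t+R^{1/2}$. For every probability measure, the $L^2$ metric entropy of $\mathcal F$ at radius $t$ is at most $C\operatorname{fat}(ct)\log(2/t)$ (Mendelson and Vershynin, 2003, Theorem 1). Dudley's integral, truncated at a multiple of $R$, yields
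$$W(s)\le CR(\log n)^{3/2}+C\sqrt{R\log n}\ \sup_{\theta^*}\mathbb E\hat s.$$
By (11), it follows that $W(s)\le CR(\log n)^{3/2}+Cs\sqrt{R\log n}$. So there is a critical radius with $r^2=CR(\log n)^{3/2}$, and Theorem 4.2 applies. ∎

## Appendix C: Proofs of the lower bounds

*Proof of Proposition 4.1.* In this model $\|S_u-S_v\|^2\ge|u-v|/4$. For each $k$, the map $T\mapsto\hat\theta(T,k)$ increases from $1/3$ to $2/3$ with slope at most $1/2$. Let $T_k$ be its inverse. Then
$$\ell\ge\frac2p\sum_k\int_{1/3}^{2/3}\|\hat G_z-S_{(1+T_k(z))/3}\|^2dz\ge\frac cp\sum_{k<p,\ k\text{ odd}}\int_{1/3}^{2/3}|T_k-T_{k+1}|\,dz.$$
The last integral is the area between two graphs and equals $|\hat\alpha_k-\hat\alpha_{k+1}|/6$. As $n/p\to\infty$, Lindeberg's theorem shows that $(n/p)^{1/2}(\hat\alpha_1-\hat\alpha_2)$ has a nondegenerate normal limit. Exchangeability and Fatou's lemma complete the proof. ∎

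The other bounds use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose that on each of $D$ disjoint covariate sets one can choose freely between two conditional laws. Suppose also that a single switch changes the law of $(X,Y)$ by $O(1/n)$ in squared Hellinger distance, and changes the ideal forecast by at least $\delta$ in the squared distance defining $\ell$. Then the minimax risk is at least $cD\delta$.

Let $\mathcal L_b$ be the location family $Y=u+bV$, where $V$ has density $\cos^2(\pi v/2)$ on $[-1,1]$, $b\le1/3$ and $u\in[1/3,2/3]$. A shift by $t\le b$ has squared Hellinger distance $O(t^2/b^2)$. By the Cauchy–Schwarz inequality, $\|S_{u+t}-S_u\|^2\ge t^2/(3b)$.

*Proof of the lower bound in Theorem 4.3.* Let $X$ be uniform on $D=D(t)\ge1$ points shattered at scale $t$. By convexity, the restrictions of $\mathcal F$ to these points contain the cube $\prod_i[c_i-t,c_i+t]$. Put $t'=\min\{t,(D/n)^{1/2}\}/3$ and $b=t'(n/D)^{1/2}$, so that $t'\le b\le1/3$. Use $\mathcal L_b$ and the index values $c_i$ or $c_i+t'$. Assouad's lemma gives the lower bound $ct'^2/b=ct'(D/n)^{1/2}$. Now take the supremum over $t$. ∎

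*Proof of Proposition 4.5.* (a) For $p/n$, use $\mathcal L_{1/3}$ and $\alpha_k\in\{0,(p/n)^{1/2}/6\}$.

For the Hölder ball, divide $[0,1]^d$ into $m^d$ cubes. On each cube, either leave $(1+x_1)/3$ unchanged or add a smooth bump of height $t=cm^{-\beta}$ that is constant near the centre. For small $c$, these functions lie in the ball and have derivative in $[1/6,1/2]$ with respect to $x_1$, so (A3) holds. The family $\mathcal L_{1/3}$ with $m\asymp n^{1/(2\beta+d)}$ gives the bound $ct^2$. The family $\mathcal L_t$ with $m\asymp n^{1/d}$ gives the bound $ct$. These are the first two terms of (3).

For $n^{-2/3}$, take the unperturbed index, which is uniform on $[1/3,2/3]$. Let $S_u=u+\gamma(u)$ on $[0,1/2)$ and $S_u=u-\gamma(u)$ on $[1/2,1)$. Here $\gamma$ equals $1/10$ plus optional disjoint 1-Lipschitz bumps, with height and width of order $n^{-1/3}$. These families are ordered, $S_u$ has mean $u$, and its three probabilities are bounded away from zero. Assouad's lemma applies with $D\asymp n^{1/3}$ and $\delta\asymp1/n$.

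(b) With probability $1/2$ draw $Y$ from $\mathcal L_{1/3}$, and with probability $1/4$ put $Y=0$. Otherwise draw $Y$ from $\{0.9,1\}$, choosing $1$ with probability $1/3$ if $u\le1/2$ and with probability $2/3$ if $u>1/2$. This family is ordered and has median $u$.

Take $m$ odd, and use the bumps above only on the $m^{d-1}$ cubes centred on $x_1=1/2$. Each bump changes the set $\{\theta>1/2\}$ by a volume of order $m^{-(\beta+d-1)}$. The squared Hellinger distance and $\delta$ are of this order too. Choosing $m\asymp n^{1/(\beta+d-1)}$ gives the claim. ∎
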